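# The Direct Extension of ADMM with a Varying Penalty Solves Multi-block Convex Minimization Problems over Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Ye and Yuan showed that the direct extension of the alternating direction method of multipliers (ADMM) to three blocks can diverge for every constant penalty parameter. We show that, when the blocks range over compact sets, varying this one positive parameter is enough. We give explicit finite schedules, depending only on the number of blocks and on the length of the run, whose last iterates approach the solution set of every feasible convex problem. Nothing is assumed on the coefficient matrices, and no smoothness, strong convexity, correction step, averaging or shortened dual step is used. If a Lagrange multiplier exists, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-6})$ exact iterations. For polyhedral problems, $O(\log(1/\varepsilon))$ iterations suffice once one parameter of the schedule is large enough. Examples show that compactness cannot simply be dropped, and that no prescribed schedule makes the whole primal-dual sequence converge to a solution on every problem. For polyhedral problems with a unique primal-dual solution, one spectral radius decides whether stable convergence of the whole sequence can be obtained with bounded penalties.

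**Keywords.** Alternating direction method of multipliers, Convex programming, Penalty parameter, Iteration complexity, Splitting methods

## 1 Introduction

Our subject is the linearly constrained convex minimization model with $m\ge 2$ blocks of variables

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $A_i\in\Re^{p\times n_i}$, $b\in\Re^p$, and $\theta_i:\mathcal X_i\to\Re$ is convex and lower semicontinuous. Unless stated otherwise, the sets $\mathcal X_i\subset\Re^{n_i}$ are convex and **compact**, and (1.1) is feasible. Its optimal value is $\theta^*$ and its solution set is $\mathcal X^*$. If a bound on some solution of an unbounded problem is known, adding that bound puts the problem in this form.

With the augmented Lagrangian function

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2,\tag{1.2}$$

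the direct extension of ADMM, started from $x_i^0\in\mathcal X_i$ and $\lambda^0\in\Re^p$, reads

$$\begin{cases}x_i^{k+1}\in\operatorname{Argmin}\{\mathcal L_{\beta_k}(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)\mid x_i\in\mathcal X_i\},\quad i=1,\dots,m,\\[2pt] \lambda^{k+1}=\lambda^k-\beta_k\big(\sum_iA_ix_i^{k+1}-b\big).\end{cases}\tag{1.3}$$

For $m=2$ and $\beta_k\equiv\beta>0$ this is the classical method of [6, 7]. For $m=3$, Chen, He, Ye and Yuan [5] proved convergence when two coefficient matrices are orthogonal. They also found a $3\times3$ linear system on which (1.3) diverges for every constant $\beta$. Xu and Wang [22] recently found cycles, including an attracting one, when all coefficient matrices are identities.

The known remedies are of two kinds. The first restricts the objective and usually the penalty: some blocks are strongly convex [4, 10, 17, 21], or the last block is smooth and has an identity matrix [16]. The second changes the iteration, by a correction step [11], a small dual step-size [14], a random order of the blocks [20], or a strongly convex perturbation [16]. Varying penalties have been analyzed for two blocks [12, 18], and for a smoothed proximal linearized multi-block method whose last matrix is surjective [23].

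We ask whether (1.3) itself can solve (1.1) for arbitrary matrices and arbitrary convex functions. The answer is affirmative, provided that the penalty first decreases slowly and then increases quickly.

- The last iterate of an explicit schedule is asymptotically optimal as the schedule grows longer. If a multiplier exists, its error after $K$ iterations is $O(K^{-1/6})$, with constants free of the dimensions (Theorem 2.4).
- For polyhedral problems, a schedule of the same shape with sufficiently long plateaus has an error exponentially small in its length (Theorem 2.6).
- These statements concern the ends of the schedules, and in general this is unavoidable (Theorem 3.3). Under uniqueness and regularity assumptions, the whole sequence can be made convergent if the spectral test of [5] is passed on the optimal faces. For polyhedral problems with a unique primal-dual solution, this test is also necessary for asymptotic stability with bounded penalties (Theorem 4.2).

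The closest earlier result is the $O(\varepsilon^{-2})$ bound of Lin, Ma and Zhang [16], which uses a small constant penalty and concerns averages of the iterates for a perturbed problem. On compact sets, a small penalty makes (1.3) an inexact dual subgradient method, for which primal recovery by averaging is classical [19]. The difficulty addressed here is to make an actual iterate nearly feasible, when the solution may be repelling for every constant penalty.

Section 2 presents the schedule and its analysis. Section 3 gives two examples that delimit the result. Section 4 treats convergence of the whole sequence and some unbounded sets, and Section 5 concludes.

## 2 A Penalty Schedule Ensuring That (1.3) Solves (1.1)

### 2.1 The schedule and a basic inequality

Put $\ell=\lceil\log_2(4m+1)\rceil$ and $\kappa=2^\ell$, so that $4\le\ell\le2m$. Given $\beta>0$ and positive integers $T$ and $n$, let $J=2n\ell$. The schedule $V(\beta,T,n)$ has two phases.

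**Phase 1.** For $j=0,1,\dots,J$, perform $T$ iterations of (1.3) with the penalty $2^{-j}\beta$. We call these $T$ iterations a plateau.

**Phase 2.** Perform $2n$ iterations with the penalties $2^{-J}\beta\kappa^k$, $k=0,1,\dots,2n-1$.

The total number of iterations is $K=(J+1)T+2n$. All penalties are at most $\beta$, and

$$\sum_{k<K}\beta_k\le3T\beta,\qquad\sum_{k<K}\beta_k^2\le\tfrac32T\beta^2.\tag{2.1}$$

We write $V_n=V(n^{-3/2},n^2,n)$. Its length is at most $3\ell n^3$.

It is convenient to work with the images $u_i=A_ix_i$. Let

$$f_i(u_i)=\min\{\theta_i(x_i)\mid x_i\in\mathcal X_i,\ A_ix_i=u_i\},\qquad f(u)=\sum_if_i(u_i),\qquad r(u)=\sum_iu_i-b.$$

Each $f_i$ is closed, proper and convex. Let $D>0$ be an upper bound on the diameter of $\operatorname{dom}f=\prod_iA_i\mathcal X_i$. Feasibility gives $\|r(u)\|\le\sqrt mD$ on $\operatorname{dom}f$. The images $u^k$ are uniquely determined by (1.3), and $\theta(x^k)=f(u^k)$ for $k\ge1$. We set $r^k=r(u^k)$.

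Define $(Uv)_i=\sum_{j>i}v_j$. As a sum of $m-1$ shifts, $U$ has norm at most $m-1$. The optimality conditions of (1.3) are

$$g_i^{k+1}:=\lambda^{k+1}+\beta_k\big(U(u^{k+1}-u^k)\big)_i\in\partial f_i(u_i^{k+1}),\qquad i=1,\dots,m.\tag{2.2}$$

The negative dual function and the Lagrangian gap are

$$h(\lambda)=\max_u\{\lambda^Tr(u)-f(u)\},\qquad G(u,\lambda)=f(u)-\lambda^Tr(u)+h(\lambda)\ge0.$$

The function $h(\lambda)=\sum_if_i^*(\lambda)-\lambda^Tb$ is finite and convex. It satisfies $h\ge-\theta^*$ and

$$\partial h(\lambda)=\{r(u)\mid G(u,\lambda)=0\}.\tag{2.3}$$

The set of Lagrange multipliers is $\Lambda^*=\{\lambda\mid h(\lambda)=-\theta^*\}$.

**Lemma 2.1.** *For every $\beta_k>0$ and every $y\in\Re^p$,*

$$G(u^{k+1},\lambda^{k+1})\le\beta_kmD^2,\tag{2.4}$$

$$h(y)\ge h(\lambda^{k+1})+(y-\lambda^{k+1})^Tr^{k+1}-\beta_kmD^2,\tag{2.5}$$

$$\|\lambda^{k+1}-y\|^2\le\|\lambda^k-y\|^2-2\beta_k\big(h(\lambda^{k+1})-h(y)\big)+2\beta_k^2mD^2.\tag{2.6}$$

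**Proof.** By (2.2), every $u\in\operatorname{dom}f$ satisfies

$$f(u)\ge f(u^{k+1})+(\lambda^{k+1})^T(r(u)-r^{k+1})-\beta_kmD^2.$$

Choosing $u$ with $G(u,\lambda^{k+1})=0$ gives (2.4). Together with $h(y)\ge y^Tr^{k+1}-f(u^{k+1})$, this gives (2.5). For (2.6), expand $\|\lambda^k-y\|^2=\|\lambda^{k+1}-y+\beta_kr^{k+1}\|^2$ and use (2.5). □

### 2.2 Phase 1: Decreasing the penalty

Phase 2 will start from an exponentially small penalty. It needs a multiplier that is accurate on the same scale, and we cannot expect to come that close to $\Lambda^*$ in polynomially many steps. Instead, we keep $\lambda^k$ that close to a moving point $y$ at which $h$ has a small subgradient $s$. By (2.3), $y$ is an exact multiplier for the right-hand side $b+s$.

The next lemma shows that $\|s\|^2$ increases only additively from one plateau to the next. It uses a discrete form of the regularizing estimate for convex gradient flows [1, 3]; see also [9].

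**Lemma 2.2.** *Let $s\in\partial h(y)$, and perform $T$ iterations with a constant penalty $\beta$ from $(u^0,\lambda^0)$. Then there are $y^+$ and $s^+\in\partial h(y^+)$ such that*

$$\|\lambda^T-y^+\|^2\le2mT\beta^2D^2,\qquad\|s^+\|^2\le\|s\|^2+\frac{\|\lambda^0-y\|^2}{\beta^2T^2},\tag{2.7}$$

*where $\lambda^T$ denotes the multiplier after these $T$ iterations.*

**Proof.** Consider the exact proximal point sequence

$$z^0=\lambda^0,\qquad z^{k+1}=z^k-\beta s^{k+1},\qquad s^{k+1}\in\partial h(z^{k+1}),$$

and let $(y^+,s^+)$ be its pair $(z^k,s^k)$ at $k=T$. By (2.5) and the subgradient inequality,

$$(r^{k+1}-s^{k+1})^T(\lambda^{k+1}-z^{k+1})\ge-\beta mD^2.$$

Hence $\|\lambda^{k+1}-z^{k+1}\|^2\le\|\lambda^k-z^k\|^2+2\beta^2mD^2$, which proves the first assertion.

For the second, put $t_k=k\beta$ and

$$\Psi_k=t_k^2\|s^k\|^2+2t_k\big(h(z^k)-h(y)\big)+\|z^k-y\|^2,\qquad\Psi_0=\|\lambda^0-y\|^2.$$

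Monotonicity of $\partial h$ gives $\|s^{k+1}\|\le\|s^k\|$ for $k\ge1$. Convexity gives

$$h(z^{k+1})\le h(z^k)-\beta\|s^{k+1}\|^2,$$

$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2-2\beta\big(h(z^{k+1})-h(y)\big)-\beta^2\|s^{k+1}\|^2.$$

Since $t_{k+1}^2-t_k^2=2t_k\beta+\beta^2$, it follows that $\Psi_{k+1}\le\Psi_k$. With $t=\beta T$, we obtain

$$t^2\|s^+\|^2\le\|\lambda^0-y\|^2-2t\,s^T(y^+-y)-\|y^+-y\|^2\le\|\lambda^0-y\|^2+t^2\|s\|^2.\qquad\square$$

### 2.3 Phase 2: Increasing the penalty

In this subsection we count iterations from the start of Phase 2. Thus $\beta_k=\kappa^k\beta_0$ for $0\le k\le2n$, and $(u^0,\lambda^0)$ was produced by an iteration with the penalty $\beta_0$. Fix $y\in\Re^p$, put $a=1/(\kappa-1)\le1/(4m)$, and define

$$\mu^k=\frac{\lambda^k-y}{\beta_k},\qquad e^k=\mu^k+ar^k,\qquad\Phi_k(u)=\frac{G(u,y)}{\beta_k}+\frac{1+a}2\|r(u)\|^2,$$

$$E_k=\Phi_k(u^k)+4m\|e^k\|^2,\qquad\delta_k=\tfrac18\|u^{k+1}-u^k\|^2+m\|e^k\|^2.$$

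The growth of the penalty damps the scaled multiplier: $\mu^{k+1}=(\mu^k-r^{k+1})/\kappa$. We can therefore use a potential of the type known for explicitly damped multiplier updates [15], together with the usual argument for block coordinate descent [2].

**Lemma 2.3.** *Let $G(\bar u,y)=0$. Then, for $0\le k<2n$,*

$$E_{k+1}\le E_k-\delta_k,\tag{2.8}$$

$$E_{k+1}\le\frac{1+a}2\|r(\bar u)\|^2+4m\sqrt{\delta_k}\,\|u^{k+1}-\bar u\|+\delta_k.\tag{2.9}$$

*If $\|\lambda^0-y\|^2\le2mT\beta_0^2D^2$, then also $E_0\le16m^2D^2T$.*

**Proof.** Write $\Delta u=u^{k+1}-u^k$ and $\Delta r=r^{k+1}-r^k$, so that $\|\Delta r\|^2\le m\|\Delta u\|^2$. The sweep in (1.3) minimizes

$$G(u,y)/\beta_k-(\mu^k)^Tr(u)+\tfrac12\|r(u)\|^2$$

block by block. This function is $1$-strongly convex in each $u_i$, so it decreases by at least $\frac12\|\Delta u\|^2$. Substituting $\mu^k=e^k-ar^k$ gives

$$\begin{aligned}\Phi_k(u^{k+1})&\le\Phi_k(u^k)-\tfrac12\|\Delta u\|^2+(e^k)^T\Delta r+\tfrac a2\|\Delta r\|^2\\&\le\Phi_k(u^k)-\tfrac14\|\Delta u\|^2+2m\|e^k\|^2.\end{aligned}\tag{2.10}$$

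Since $a\kappa-1=a$, we have $e^{k+1}=(e^k+a\Delta r)/\kappa$. Therefore

$$4m\|e^{k+1}\|^2\le\frac{8m}{\kappa^2}\big(\|e^k\|^2+a^2m\|\Delta u\|^2\big)\le\delta_k.$$

Moreover $\Phi_{k+1}\le\Phi_k$, because $G\ge0$. Hence

$$E_{k+1}\le\Phi_k(u^{k+1})+\delta_k,\tag{2.11}$$

and (2.8) follows from (2.10).

By (2.2), the vector $\zeta$ with blocks $\zeta_i=e^k+a\Delta r+(U\Delta u)_i$ is a subgradient of $\Phi_k$ at $u^{k+1}$. It satisfies

$$\|\zeta\|\le\sqrt m\|e^k\|+m\|\Delta u\|\le4m\sqrt{\delta_k}.$$

The subgradient inequality at $\bar u$ and (2.11) now give (2.9).

For the last assertion, (2.2) yields

$$G(u^0,y)=G(u^0,y)-G(\bar u,y)\le(\lambda^0-y)^T(r^0-r(\bar u))+\beta_0mD^2\le3\beta_0mTD^2.$$

In addition, $\frac{1+a}2\|r^0\|^2\le mD^2$ and $\|e^0\|^2\le3mTD^2$. Thus $E_0\le(4m+12m^2)TD^2\le16m^2D^2T$. □

### 2.4 Accuracy of the last iterate

We now combine the two phases.

**Theorem 2.4.** *Let (1.1) be feasible with compact $\mathcal X_i$. Fix any starting point, and let $(x^K,\lambda^K)$ be the last iterate of (1.3) under $V_n$, so that $K\le3\ell n^3$.*

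(i) *As $n\to\infty$, we have $r^K\to0$, $\theta(x^K)\to\theta^*$ and $\operatorname{dist}(x^K,\mathcal X^*)\to0$.*

(ii) *If $\lambda^*\in\Lambda^*$ and $R=\|\lambda^0-\lambda^*\|$, then*

$$\|r^K\|\le\eta:=\frac{R+27mD}{\sqrt n},\qquad\|\lambda^k-\lambda^*\|^2\le R^2+\frac{3mD^2}n\quad(0\le k\le K).\tag{2.12}$$

*Both $|\theta(x^K)-\theta^*|$ and the dual gap $\theta^*+h(\lambda^K)$ are at most $(\|\lambda^*\|+\|\lambda^K\|)\eta+mD^2n^{-3/2}$.*

**Proof.** Take any $y_0$ and $s_0\in\partial h(y_0)$, and apply Lemma 2.2 on each plateau in turn. On the first plateau $\beta T=\sqrt n$. On each of the other $J$ plateaus the penalty has just been halved, so the last term in (2.7) is at most $8mD^2/T$. At the end of Phase 1 we thus have a point $y$ satisfying the last hypothesis of Lemma 2.3, and $s\in\partial h(y)$ with

$$\|s\|^2\le\|s_0\|^2+\frac{\|\lambda^0-y_0\|^2}n+\frac{32m^2D^2}n.\tag{2.13}$$

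By (2.3), choose $\bar u$ with $G(\bar u,y)=0$ and $r(\bar u)=s$. In the indexing of Phase 2, put $\xi_k=E_k-\frac{1+a}2\|s\|^2$ and $H=4mD$. Lemma 2.3 says that

$$\xi_0\le H^2n^2,\qquad\xi_{k+1}\le\xi_k-\delta_k,\qquad\xi_{k+1}\le H\sqrt{\delta_k}+\delta_k.$$

Suppose $\xi_{2n}>0$. Every step is of one of two types.

- If $\delta_k\ge\xi_{k+1}/2$, then $\xi_{k+1}\le\frac23\xi_k$.
- Otherwise $\xi_{k+1}^2/(4H^2)\le\delta_k<\xi_{k+1}/2$. Then $\xi_{k+1}<2H^2$, and $\xi_{k+1}^{-1}-\xi_k^{-1}\ge(4H^2+\xi_{k+1})^{-1}\ge(6H^2)^{-1}$.

One type occurs at least $n$ times. Since $n^3(2/3)^n\le21$ for all $n$,

$$\xi_{2n}\le H^2\max\{n^2(2/3)^n,\ 6/n\}\le21H^2/n.$$

This bound is trivial if $\xi_{2n}\le0$. Using $E_{2n}\ge\frac{1+a}2\|r^K\|^2$ and (2.13), we arrive at

$$\|r^K\|^2\le\|s_0\|^2+\frac{\|\lambda^0-y_0\|^2+704m^2D^2}n.\tag{2.14}$$

Also, (2.4) and $h\ge-\theta^*$ give

$$\theta(x^K)-\theta^*\le\theta(x^K)+h(\lambda^K)\le\|\lambda^K\|\,\|r^K\|+mD^2n^{-3/2}.\tag{2.15}$$

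For (ii), take $(y_0,s_0)=(\lambda^*,0)$. Then (2.12) follows from (2.14), (2.6) and (2.1). The other bounds follow from (2.15) and $\theta(x^K)\ge\theta^*+(\lambda^*)^Tr^K$.

For (i), fix $\varepsilon>0$ and $\hat y$ with $h(\hat y)\le\inf h+\varepsilon$. Let $y_0=\hat y-\sqrt n\,s_0$, with $s_0\in\partial h(y_0)$, be the proximal point of $\hat y$. Then $\sqrt n\|s_0\|^2\le h(\hat y)-h(y_0)\le\varepsilon$, and (2.14) gives

$$\|r^K\|^2\le3\varepsilon/\sqrt n+O(1/n).$$

By (2.6) and (2.1), $\|\lambda^K-\hat y\|^2\le6\varepsilon\sqrt n+O(1)$. As $\varepsilon$ is arbitrary, $r^K\to0$ and $\|\lambda^K\|\|r^K\|\to0$. So $\limsup\theta(x^K)\le\theta^*$ by (2.15). Compactness and lower semicontinuity complete the proof. □

The accuracy need not be chosen in advance.

**Corollary 2.5.** *Assume in addition that $\Lambda^*\ne\emptyset$. Run (1.3) with the schedules $V_2,V_4,V_8,\dots$ in succession, without resetting any variable. Then the whole sequence $\{\lambda^k\}$ converges to a multiplier, and $\operatorname{dist}(x^k,\mathcal X^*)\to0$ along the ends of the schedules.*

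**Proof.** By (2.1), $\sum_k\beta_k^2<\infty$. By (2.6), $\|\lambda^k-\lambda^*\|$ therefore converges for every $\lambda^*\in\Lambda^*$. Thus Theorem 2.4(ii) applies to each schedule with a bounded $R$. This gives the primal assertion and a cluster point of $\{\lambda^k\}$ in $\Lambda^*$, which must be the limit. □

We call (1.1) *polyhedral* if the $\theta_i$ are convex piecewise linear and the $\mathcal X_i$ are polytopes. In this case $\Lambda^*\ne\emptyset$.

**Theorem 2.6.** *Let (1.1) be feasible and polyhedral, and fix $\beta>0$ and a starting point. There is $T_0$ such that, for each $T\ge T_0$, the last iterate under $V(\beta,T,n)$ satisfies*

$$\operatorname{dist}(x^K,\mathcal X^*)+\operatorname{dist}(\lambda^K,\Lambda^*)\le Cq^n\qquad\text{for all }n\ge1,$$

*where $C$ and $q\in(0,1)$ do not depend on $n$. Accuracy $\varepsilon$ thus takes $K=O(\log(1/\varepsilon))$ iterations.*

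**Proof.** Let $d_k=\operatorname{dist}(\lambda^k,\Lambda^*)$. Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. It provides $\sigma,c>0$ with

$$h(\lambda)+\theta^*\ge\sigma\operatorname{dist}(\lambda,\Lambda^*),\qquad\operatorname{dist}(x,\mathcal X^*)\le c\Big((\theta(x)-\theta^*)_++\Big\|\sum_iA_ix_i-b\Big\|\Big)\tag{2.16}$$

for all $\lambda$ and all $x\in\prod_i\mathcal X_i$.

Let $B=\max\{2mD^2/\sigma,\sigma\}$. If $d_{k+1}>B\beta_k$, then (2.6) gives

$$d_k^2\ge d_{k+1}^2+\beta_k\sigma d_{k+1}\ge(d_{k+1}+\beta_k\sigma/3)^2.$$

So $d_{k+1}\le\max\{B\beta_k,\ d_k-\beta_k\sigma/3\}$ in all cases. Take

$$T_0=\max\{3d_0/(\beta\sigma),\ 3B/\sigma,\ B^2/(2mD^2)\}.$$

By induction, plateau $j$ ends with $d_k\le B2^{-j}\beta$. Hence all of Lemma 2.3 applies with some $y\in\Lambda^*$. By (2.6) and (2.1), $\|y\|$ is bounded independently of $n$.

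Now use the indexing of Phase 2. We have

$$\theta(x^k)-\theta^*=G(u^k,y)+y^Tr^k,\qquad G(u^k,y)\le\beta E_k,\qquad\|r^k\|^2\le2E_k.$$

Since $E_k\le16m^2D^2T$, (2.16) gives $\operatorname{dist}(x^k,\mathcal X^*)\le c_1\sqrt{E_k}$. The image $\bar u$ of any solution has $G(\bar u,y)=0$ and $r(\bar u)=0$. Choosing the solution nearest to $x^{k+1}$ in (2.9), we get

$$E_{k+1}\le c_2\sqrt{\delta_kE_{k+1}}+\delta_k,\qquad\text{hence}\qquad E_{k+1}\le c_3\delta_k\le c_3(E_k-E_{k+1}).$$

The constants do not depend on $n$. Thus $E_{2n}\le q^{2n}E_0$ with $q=c_3/(1+c_3)$. Finally, $\|\lambda^K-y\|=\beta\|e^{2n}-ar^K\|\le\beta\sqrt{E_{2n}}$. □

## 3 Two Examples Showing the Limits of Varying the Penalty

The results above assume compact sets and concern selected iterates. In this section we show that neither restriction can simply be removed, whatever positive penalties are used.

### 3.1 The iterative scheme of (1.3) for a null objective

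Let $b=0$, and let $f_i$ be the indicator function of a subspace $W_i$, with orthogonal projector $P_i$. On $W=\sum_iW_i$, put $\Pi=(I-P_m)\cdots(I-P_1)$. The $i$-th subproblem applies $I-P_i$ to the vector $r-\lambda^k/\beta_k$. Hence, for $\lambda^0\in W$,

$$r^{k+1}=\Pi r^k+(I-\Pi)\lambda^k/\beta_k,\qquad\lambda^{k+1}=\Pi(\lambda^k-\beta_kr^k).\tag{3.1}$$

For a constant penalty, the pair $(r,\lambda/\beta)$ is multiplied at each step by

$$M=M(W_1,\dots,W_m)=\begin{pmatrix}\Pi&I-\Pi\\-\Pi&\Pi\end{pmatrix}.\tag{3.2}$$

The eigenvalues of $M$ are the roots of $z^2-2tz+t=0$, where $t$ runs over the eigenvalues of $\Pi$. All these satisfy $|t|<1$, since $\|\Pi v\|=\|v\|$ forces $v\perp W$. The spectral radius $\rho(M)$ is the quantity studied in [5]. It also controls varying penalties.

**Lemma 3.1.** *If $\rho(M)\ge1$, there is a nonzero real bilinear form $Q$ on $W\times W$ such that (3.1) implies*

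$$Q(r^{k+1},\lambda^{k+1})\ge\rho(M)^2\,Q(r^k,\lambda^k)\qquad\text{for every }\beta_k>0.$$

**Proof.** Let $t$ be an eigenvalue of $\Pi$ that produces $\rho(M)$. Then $t\ne0$. Take a nonzero complex linear functional $\varphi$ with $\varphi(\Pi v)=t\varphi(v)$. With $\nu^2=-t/(1-t)$, the two roots are $z_\pm=t\pm(1-t)\nu$. Choose the sign of $\nu$ so that $|z_+|=\rho(M)$.

By (3.1), a step with penalty $\beta$ multiplies $p_\pm=\varphi(r)\pm\varphi(\lambda)/(\beta\nu)$ by $z_\pm$. The form

$$Q(r,\lambda)=\frac\beta4\big(|p_+|^2-|p_-|^2\big)=\operatorname{Re}\big(\overline{\varphi(r)}\,\varphi(\lambda)/\nu\big)$$

does not depend on $\beta$, and the inequality follows from $|z_-|\le|z_+|$.

If $t$ is not real, $\varphi$ maps the real space $W$ onto $\mathbb C$. If $t$ is real, then $t<0$, because $0<t<1$ gives $|z_\pm|^2=t<1$. In that case $\nu$ is real and $\varphi$ can be taken real. In both cases $Q\ne0$. □

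### 3.2 The examples

We use the data of [5]:

$$A=(A_1,A_2,A_3)=\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix},\qquad b=0.\tag{3.3}$$

With $W_i$ spanned by $A_i$, the nonzero eigenvalues of $\Pi$ solve $162t^2-301t+140=0$, and $\rho(M)=1.0278\ldots$. Lemma 3.1 gives the first example at once.

**Theorem 3.2.** *For (3.3) with $\theta_i=0$ and $\mathcal X_i=\Re$, every starting point in the nonempty open cone $\{Q(r^0,\lambda^0)>0\}$ has the following property. There is $c>0$ such that, for all positive penalties, however they are chosen, $\|r^k\|\,\|\lambda^k\|\ge c\,\rho(M)^{2k}$ for all $k$.*

Thus (2.12) has no analogue for general unbounded sets. For the second example, keep (3.3) and take

$$\mathcal X_i=[-2,2],\qquad\theta_i(x_i)=\psi(x_i):=1-\sqrt{1-(|x_i|-1)_+^2}.\tag{3.4}$$

This problem satisfies the hypotheses of Corollary 2.5, and its only KKT point is $(0,0)$.

**Theorem 3.3.** *For (3.3)–(3.4) and any prescribed positive sequence $\{\beta_k\}$, the starting points for which $(x^k,\lambda^k)\to(0,0)$ form a set of Lebesgue measure zero in $\Re^6$.*

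**Proof.** The derivative $\psi'$ is locally Lipschitz on $(-2,2)$ and becomes infinite at the endpoints. So $x^k\in(-2,2)^3$ for $k\ge1$, and (2.2) becomes

$$\begin{aligned}\psi'(x_1^{k+1})&=A_1^T\lambda^{k+1}+4\beta_k(x_2^{k+1}-x_2^k)+5\beta_k(x_3^{k+1}-x_3^k),&&\text{(3.5a)}\\ \psi'(x_2^{k+1})&=A_2^T\lambda^{k+1}+7\beta_k(x_3^{k+1}-x_3^k),&&\text{(3.5b)}\\ \psi'(x_3^{k+1})&=A_3^T\lambda^{k+1}.&&\text{(3.5c)}\end{aligned}$$

The future of a run depends only on $v^k=(x_2^k,x_3^k,\lambda^k)$.

Suppose a run converges to $(0,0)$. From some $k_0\ge1$ on, $x^k\in(-1,1)^3$, and the run follows the linear iteration for the null objective. Then $v^{k_0}$ lies in the four-dimensional space $\{A_3^T\lambda=0\}$. Within that space, the states at time $k_0$ from which the linear iteration tends to zero form a subspace $S_{k_0}$. It is proper, since it does not contain the state of a run from Theorem 3.2. Hence $\dim S_{k_0}\le3$.

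We now go backwards. For $k\ge1$, $v^{k+1}$ determines $x_3^k$ by (3.5b). It then determines $x_1^{k+1}$ from

$$\psi'(x_3^k)=A_3^T(\lambda^{k+1}+\beta_kAx^{k+1}),$$

because $A_3^TA_1\ne0$. Next it determines $\lambda^k=\lambda^{k+1}+\beta_kAx^{k+1}$, and finally $x_2^k$ by (3.5a). This recovery is locally Lipschitz on the open set where it is defined. For $k=0$ it works with $x_1^1$ and $x_1^0$ as two free parameters.

The convergent starting points therefore lie in countably many locally Lipschitz images of sets of dimension at most five. □

## 4 Extensions

### 4.1 Convergence of the whole sequence

In (3.4) the obstruction sits at the solution. We now show that, for regular problems, it is the only obstruction that matters: cycles away from the solution can be escaped by finitely many changes of the penalty.

Assume that the optimal image $u^*$ and the multiplier $\lambda^*$ are unique. Define the optimal faces

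$$F_i=\operatorname{Argmin}_{u_i}\{f_i(u_i)-(\lambda^*)^Tu_i\}.$$

Call the problem *regular* if, in addition, there is $c_0>0$ such that for every $i$

$$u_i^*\in\operatorname{ri}F_i,\qquad f_i(u_i)-f_i(u_i^*)-(\lambda^*)^T(u_i-u_i^*)\ge c_0\operatorname{dist}(u_i,F_i)^2\quad\text{for all }u_i.\tag{4.1}$$

Let $W_i$ be the subspace parallel to $F_i$, and put $\rho_*=\rho(M(W_1,\dots,W_m))$, with $\rho_*=0$ if all $W_i=\{0\}$. The sum $W=\sum_iW_i$ is direct. Indeed, a nonzero $w$ with $w_i\in W_i$ and $\sum_iw_i=0$ would give a second solution $u^*+\varepsilon w$.

A polyhedral problem with unique $(u^*,\lambda^*)$ is always regular. The growth condition follows from Hoffman's theorem and compactness. Uniqueness of the minimizer of the polyhedral function $h$ gives $0\in\operatorname{int}\partial h(\lambda^*)$, that is, $b\in\operatorname{int}\sum_iF_i=\sum_i\operatorname{ri}F_i$. Uniqueness of $u^*$ then gives $u_i^*\in\operatorname{ri}F_i$. In this case $W=\Re^p$.

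We call $(u^*,\lambda^*)$ *asymptotically stable* for a penalty sequence if, for each neighborhood of it, all runs starting close enough stay in that neighborhood and converge to it.

**Lemma 4.1.** *Let the problem be regular with $\rho_*<1$. For every sufficiently small constant penalty $\beta$, the pair $(u^*,\lambda^*)$ is asymptotically stable. Moreover, $\sum_k\|u^k-u^*\|^2\le C\xi^2$ whenever $\xi^2:=\|u^0-u^*\|^2+\|\lambda^0-\lambda^*\|^2/\beta^2$ is small enough.*

**Proof.** Translate so that $u^*=0$ and $b=0$. Put

$$\mu^k=\frac{\lambda^k-\lambda^*}\beta,\qquad\gamma_i^k=\frac{g_i^k-\lambda^*}\beta,\qquad\pi_i^k=P_i\gamma_i^k,\qquad w_i^k=P_iu_i^k,\qquad\tilde w_i^k=u_i^k-w_i^k.$$

There is $\alpha>0$ such that each $F_i$ contains the ball of radius $\alpha$ in $W_i$. Testing (2.2) on this ball and using (4.1) gives $(\gamma_i^k)^Tu_i^k\ge\alpha\|\pi_i^k\|+(c_0/\beta)\|\tilde w_i^k\|^2$. Summing over $i$ and using $r^{k+1}=\mu^k-\mu^{k+1}$, we get

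$$\alpha\|\pi^{k+1}\|+\frac{c_0}\beta\|\tilde w^{k+1}\|^2\le\tfrac12\|\mu^k\|^2-\tfrac12\|\mu^{k+1}\|^2+2m\big(\|u^k\|^2+\|u^{k+1}\|^2\big).\tag{4.2}$$

Next let $y^k=\sum_iw_i^k$, let $\omega^k$ be the projection of $\mu^k$ onto $W$, and set

$$s_i=\sum_{j\le i}w_j^{k+1}+\sum_{j>i}w_j^k-\omega^k,\qquad\epsilon_k=\|\pi^{k+1}\|+\|\tilde w^k\|+\|\tilde w^{k+1}\|.$$

Then $s_i-s_{i-1}\in W_i$, and $P_is_i=O(\epsilon_k)$ by (2.2). Hence $s_i=(I-P_i)s_{i-1}+O(\epsilon_k)$, which gives

$$(y^{k+1},\omega^{k+1})=M(y^k,\omega^k)+O(\epsilon_k).$$

Since $\rho_*<1$ and the sum of the $W_i$ is direct, there is $C_0$, independent of $\beta$ and $N$, such that

$$\sum_{k=0}^N\|u^k\|^2\le C_0(\xi^2+S_N),\qquad S_N:=\sum_{k=1}^N\big(\|\pi^k\|^2+\|\tilde w^k\|^2\big).\tag{4.3}$$

Let $C_1=4mC_0+1$ and $\beta\le c_0/C_1$. Suppose that $\|\pi^k\|\le\alpha/C_1$ for $1\le k\le N$. Summing (4.2) and inserting (4.3) gives $\frac12\|\mu^N\|^2+S_N\le C_1\xi^2$. Therefore

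$$\|\mu^N\|^2+\sum_{k=0}^N\|u^k\|^2\le C\xi^2.\tag{4.4}$$

In these variables each block update is a proximal map, which is nonexpansive and fixes $0$. So $\|\pi^{N+1}\|\le C_2(\|u^N\|+\|\mu^N\|)$, and for small $\xi$ this is at most $\alpha/C_1$. By induction, (4.4) holds for all $N$.

Thus the run stays close to the KKT pair and $u^k\to u^*$. By (2.2), every cluster point of the bounded sequence $\{\lambda^k\}$ is a multiplier, so $\lambda^k\to\lambda^*$. □

Theorem 2.4 brings any run into the region where this lemma applies. The following rule does so without using any constant of the problem. Fix a sequence $\{\bar\beta_j\}$ in $(0,1]$ that takes each value $1,\frac12,\frac14,\dots$ infinitely often.

**Rule (R).** In round $j=1,2,\dots$, run the schedule $V_{2^j}$. Then iterate with the constant penalty $\bar\beta_j$. Go to round $j+1$ as soon as the sum of $\|r^{k+1}\|^2+\|u^{k+1}-u^k\|^2$ over this constant stretch exceeds $1$.

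**Theorem 4.2.** *Let the sets $\mathcal X_i$ be compact and let the problem be regular.*

(i) *If $\rho_*<1$, then from every starting point Rule (R) changes the penalty only finitely often, and $(u^k,\lambda^k)\to(u^*,\lambda^*)$. If the problem is polyhedral, the convergence is eventually linear.*

(ii) *If the problem is polyhedral and $\rho_*\ge1$, then $(u^*,\lambda^*)$ is not asymptotically stable for any bounded sequence of positive penalties.*

**Proof.** We start with an observation on polyhedral problems. For $g$ near $\lambda^*$ we have $\partial f_i^*(g)\subset\partial f_i^*(\lambda^*)=F_i$. So if $g_i\in\partial f_i(u_i)$ and $(u_i,g_i)$ is near $(u_i^*,\lambda^*)$, then $u_i\in\operatorname{ri}F_i$. It follows that $u_i-u_i^*\in W_i$ and $g_i-\lambda^*\perp W_i$. These are the optimality conditions of Section 3.1. For bounded penalties there is therefore a neighborhood $\mathcal N$ of $(u^*,\lambda^*)$ with the following property. A run staying in $\mathcal N$ lies in $\prod_iF_i$ after one step, and while it lies there, $(r^k,\lambda^k-\lambda^*)$ obeys (3.1).

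(i) As $\lambda^*$ is its only minimizer, $h$ has bounded level sets. All penalties are at most $1$. By (2.6), each step either satisfies $h(\lambda^{k+1})\le h(\lambda^*)+mD^2$ or does not increase $\|\lambda^k-\lambda^*\|$. Hence $\{\lambda^k\}$ is bounded.

Suppose there are infinitely many rounds. By Theorem 2.4(ii) and uniqueness, the iterates at the ends of the schedules tend to $(u^*,\lambda^*)$. Fix a power of $\frac12$ small enough for Lemma 4.1. In a sufficiently late round with this value of $\bar\beta_j$, the monitored sum is at most $(m+4)C\xi^2<1$. That round never ends, a contradiction.

In the last round the penalty is constant, $r^k\to0$ and $u^{k+1}-u^k\to0$. By (2.2), every cluster point is a KKT pair, so the sequence converges. In the polyhedral case it eventually obeys (3.1) with $\rho(M)<1$, and the convergence is linear.

(ii) Let $Q$ be the form of Lemma 3.1. Arbitrarily close to $(u^*,\lambda^*)$ there are starting points with $u^0\in\prod_iF_i$ and $Q(r^0,\lambda^0-\lambda^*)>0$. Such a run either leaves $\mathcal N$, or has $Q(r^k,\lambda^k-\lambda^*)\ge Q(r^0,\lambda^0-\lambda^*)$ for all $k$. In the second case it does not converge to $(u^*,\lambda^*)$. □

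**Remark 4.3.** The condition $\rho_*<1$ holds whenever at most two optimal faces contain more than one point. For $m=3$ it also holds whenever two of the $W_i$ are orthogonal, which is the condition of [5] imposed only on the optimal faces. In both cases $\Pi$ has the spectrum of a product of two orthogonal projectors. Its eigenvalues then lie in $[0,1)$, and $|z_\pm|^2=t<1$.

### 4.2 Objectives with superlinear growth

Compactness can be replaced by superlinear growth. This covers all strongly convex objectives, and also superlinear objectives with flat pieces.

**Theorem 4.4.** *Let each $\mathcal X_i$ be closed and convex, and suppose that either $\mathcal X_i$ is bounded or $\theta_i(x_i)/\|x_i\|\to\infty$ as $\|x_i\|\to\infty$ in $\mathcal X_i$. If (1.1) has a KKT point $(x^*,\lambda^*)$, then the conclusions of Theorem 2.4(ii) hold for all sufficiently large $n$. The constant $D$ depends on the problem and the starting point, but not on $n$.*

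**Proof.** For $\|g-\lambda^*\|\le R+1$, the minimizers of $\theta_i(x_i)-g^TA_ix_i$ over $\mathcal X_i$ exist and are uniformly bounded. Intersect $\mathcal X_i$ with a closed ball containing all of them and $x_i^0$. The truncated problem has compact sets and still has the KKT point $(x^*,\lambda^*)$. Let $D$ be its diameter bound.

By (2.2) and (2.12), the run of the truncated problem satisfies

$$\|g_i^k-\lambda^*\|\le(R^2+3mD^2/n)^{1/2}+mDn^{-3/2}\le R+1$$

for large $n$. Each $x_i^k$ minimizes $\theta_i(x_i)-(g_i^k)^TA_ix_i$ over the truncated set, which contains a minimizer over $\mathcal X_i$. So $x_i^k$ also solves the original subproblem. As the images are unique, the two problems generate the same $u^k$, $\lambda^k$ and objective values. □

## 5 Conclusions

The divergence found in [5] does not prevent the direct extension of ADMM from solving multi-block convex problems over compact sets. With the subproblems, their order and the multiplier update unchanged, a data-independent penalty schedule produces arbitrarily accurate iterates. The cost is $O(\varepsilon^{-6})$ iterations when a multiplier exists, and $O(\log(1/\varepsilon))$ for polyhedral problems when the plateaus are long enough. The spectral radius of [5] keeps a precise role. For polyhedral problems with a unique primal-dual solution, its value on the optimal faces decides whether bounded penalties can make the whole sequence converge stably.

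These results describe what the scheme can do in exact arithmetic, and we make no claim of practical efficiency. The smallest penalty in $V_n$ is exponentially small in $n$, and the general bound is weaker than those known for averaged or corrected variants. We do not know whether the exponent $6$ is optimal, or whether it suffices that only $m-2$ of the sets be compact.
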